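# SMOOTHNESS THRESHOLDS FOR CONSTANT GAIN IDENTIFICATION OF TIME VARYING LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a stable linear system with $k\ge1$ output lags and $\ell$ input lags, whose parameter at time $n$ is $\theta(an)$. Kushner and Huang obtained a diffusion limit for the LMS estimate with gain $a$, centered by means of the true, non-stationary covariances. Let $\theta(\cdot)$ be Hölder of exponent $\alpha<1/2$. We show that using the covariances of the frozen system displaces the center by $O(a^{2\alpha})$, and construct a path attaining this order. The limit therefore survives this replacement for all such paths if and only if $\alpha>1/4$.

We then bound the performance of arbitrary algorithms, for Gaussian noise, independent binary inputs, and a parameter set with the origin in its interior. Up to a logarithm, the minimax error for following the exponential moving average of the parameter is $\sqrt a+a^{2\alpha}$ if $\ell\ge1$, and $\sqrt a+a^{3\alpha}$ if $\ell=0$, $k\ge2$. If $\ell=0$, $k=1$, it is of order $\sqrt a$ for every $\alpha$. In the last case we find the local minimax variance near systems with zero autoregressive coefficient. Away from $\alpha=1/4,1/6,1/8,\dots$, it is an explicit, unbounded step function of $\alpha$.

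## 1. Introduction

In [1, Section 7], Kushner and Huang studied the identification of the system

$$y_n=\theta_n'\psi_n+\mu_n,\qquad \psi_n=(y_{n-1},\dots,y_{n-k},u_n,\dots,u_{n-\ell})',\qquad \theta_n=\theta(an),\tag{1.1}$$

by the LMS algorithm $X_{n+1}=X_n+a\psi_n(y_n-\psi_n'X_n)$. Define

$$\bar X_{n+1}=\bar X_n+a\tilde R_n(\theta_n-\bar X_n),\qquad \tilde R_n=E\psi_n\psi_n',\qquad \bar X_0=X_0.\tag{1.2}$$

Their Theorem 5 states that the interpolation of $(X_n-\bar X_n)/\sqrt a$ converges weakly to a Gaussian diffusion. It assumes uniform stability and excitation, bounded i.i.d. noise, and an independent bounded $\phi$-mixing input with $\sum\phi_i^{1/2}<\infty$. The only smoothness required of $\theta(\cdot)$ is uniform continuity.

The matrix $\tilde R_n$ depends on the entire past of the parameter. In using such a theorem, one would rather work with the covariance $R(\theta_n)$ of the stationary system frozen at $\theta_n$. This gives the case $M=R$ of

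$$x_{n+1}=x_n+aM(\theta_n)(\theta_n-x_n).\tag{1.3}$$

Lemma 2 of [1] shows that $\bar X_n-x_n\to0$ as $a\to0$. We ask when (1.3) is accurate on the scale $\sqrt a$ of the limit theorem. The answer is that the Hölder exponent $\alpha$ must exceed $1/4$ (Theorem 1).

One might hope to remove this restriction by changing the algorithm, or the matrix $M$. The choice $M=I$ is of particular interest, since $x_n$ is then the exponential moving average of the true parameter. Suppose that the noise is Gaussian, the inputs are independent signs, and the parameter set has the origin in its interior. Theorems 2–4 show that the least possible worst case root mean square error in estimating this average is $a^{\gamma+o(1)}$, with $\gamma$ as follows.

| Orders | $\gamma$ | Critical $\alpha$ |
|---|---|---|
| $k\ge1,\ \ell\ge1$ | $\min(1/2,\,2\alpha)$ | $1/4$ |
| $k\ge2,\ \ell=0$ | $\min(1/2,\,3\alpha)$ | $1/6$ |
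| $k=1,\ \ell=0$ | $1/2$ | none |

The lower bounds $a^{2\alpha}$ and $a^{3\alpha}$ hold for every smooth positive definite $M$. They come from two random parameter paths which have different means but give the data exactly the same law. In the third case, roughness increases the constant instead. For example, near $y_n=u_n+\mu_n$ the least attainable mean square error for the autoregressive coefficient doubles as $\alpha$ passes below $1/4$.

The closest earlier work on the frozen approximation appears to be that of Moulines, Priouret and Roueff [2], who found pointwise minimax rates for time varying autoregressions. Their Proposition 5 gives $\tilde R_n-R(\theta_n)=O(a^\alpha)$, which would justify (1.3) only for $\alpha>1/2$. Mies [3] estimates integrated parameters at the parametric rate by linearizing about a pilot estimate. Truquet [4] treats efficiency in models like (1.1) with Lipschitz coefficients. We know of no earlier determination of the exponents in the table, or of the constants in Theorem 4.

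Several of our tools are borrowed. The exponent $1/4$ and lower bounds by mixtures are familiar in the estimation of nonlinear functionals [5], [6], and priors with prescribed moments appear in [7]. Our target with $M=I$ is linear, and the difficulty arises because the parameter also drives the regressors. The weights of Section 5 are higher order orthogonal estimating functions in the sense of [8]–[10]. Bias removal by a Taylor expansion with independent pilot estimates is used in [11].

Section 2 lists the assumptions, and Section 3 treats the LMS centering. The lower bounds are proved in Section 4, and algorithms which nearly attain them are constructed in Section 5. Section 6 deals with the first order system, and Section 7 comments on the scope of the results.

## 2. Assumptions and Preliminary Estimates

Throughout, $k\ge1$, $\ell\ge0$, $a$ is small, and $\varepsilon=a^\alpha$. The letters $K$ and $\kappa$ stand for positive constants, not always the same, which do not depend on $a$, $n$ or the path $\theta(\cdot)$. We write $e_i$ for the unit vectors, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathcal F_n$ for $\sigma(u_j,\mu_j:j\le n)$. A parameter $\vartheta=(c_1,\dots,c_k,b_0,\dots,b_\ell)'$ is *stable* if the roots of $z^k-c_1z^{k-1}-\dots-c_k$ lie in the open unit disc.

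**A1.** $S$ is a compact set of stable parameters, $L>0$ and $0<\alpha<1/2$. The path belongs to the class $\Theta$ of functions $\theta:\mathbb R\to S$ with $|\theta(t)-\theta(s)|\le L|t-s|^\alpha$. The system runs from time $-\infty$.

**A2.** $\{\mu_n\}$ is i.i.d. and $\{u_n\}$ is stationary. The two sequences are independent, with zero means and finite variances. If $\psi_n(\vartheta)$ denotes the regressor for the constant parameter $\vartheta$, then $R(\vartheta)=E\psi_n(\vartheta)\psi_n(\vartheta)'\ge\kappa I$ on $S$.

**A3.** All the $u_n,\mu_n$ are independent, $\mu_n$ is $N(0,1)$, and $u_n=\pm1$ with equal probabilities.

*Remarks on the assumptions.* Section 3 uses only (A1)–(A2), and so covers the noise and inputs of [1]. The later sections use (A3), which implies (A2). Indeed, in a linear combination of the components of $\psi_n(\vartheta)$, the latest output present contains a noise term independent of everything else, and the inputs are orthonormal. Since $S$ is bounded, a path with Hölder exponent at least $1/2$ satisfies (A1) for every $\alpha<1/2$ and some $L$.

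We have $\psi_{n+1}=A(\theta_n)\psi_n+e_1\mu_n+e_{k+1}u_{n+1}$, where $A(\vartheta)=A(0)+e_1\vartheta'$. Choose $j_0$ with $|A(\vartheta)^{j_0}|\le1/4$ on $S$. For small $a$, any product of $j_0$ consecutive matrices $A(\theta_n)$ then has norm at most $1/2$. Hence, for some $\rho<1$,

$$|A(\vartheta)^j|+|A(\theta_n)\cdots A(\theta_{n-j+1})|\le K\rho^j.\tag{2.1}$$

Subtracting the two state equations gives

$$\psi_n-\psi_n(\vartheta)=\sum_{j\ge1}A(\vartheta)^{j-1}e_1(\theta_{n-j}-\vartheta)'\psi_{n-j},\tag{2.2}$$

and so

$$\|\psi_n-\psi_n(\vartheta)\|_p\le K(|\vartheta-\theta_n|+\varepsilon).\tag{2.3}$$

Here $p=2$ under (A2), and $p<\infty$ is arbitrary under (A3). The estimates are uniform for $\vartheta$ in any compact set of stable parameters. Taking a constant path in (2.2) shows that $\psi_n(\vartheta)$ is Lipschitz in $\vartheta$, in $L^p$, on such sets.

For the lower bounds we use the following observation. If a sequence $\{\theta_n\}$ lies in a ball of radius $L\varepsilon/2$ contained in $S$, then its linear interpolation on the grid $a\mathbb Z$ belongs to $\Theta$.

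## 3. The Frozen Centering

We begin with a discrete form of Young's subdivision argument [12].

**Lemma 1.** *Assume (A1). Let $\mathcal I$ consist of at most $1/a$ consecutive integers. Let $F_n$, $n\in\mathcal I$, be linear maps with $|F_n|\le1$ and $|F_n-F_m|\le(a|n-m|)^\alpha$. Then, for $j\ge1$,*

$$\Big|a\sum_{n\in\mathcal I}F_n(\theta_n-\theta_{n-j})\Big|\le Kj\varepsilon^2.$$

*Proof.* It suffices to bound $a\sum F_n(z_{n+1}-z_n)$ by $K\varepsilon^2$ when $\{z_n\}$ is a shift of $\{\theta_n\}$. Put $D(p,q)=\sum_{n=p}^{q-1}(F_n-F_p)(z_{n+1}-z_n)$. For $p<r<q$,

$$D(p,q)=D(p,r)+D(r,q)+(F_r-F_p)(z_q-z_r).$$

Let $d_i$ be the maximum of $|D(p,q)|$ over $q-p\le2^i$. Then $d_0=0$ and $d_{i+1}\le2d_i+L(a2^i)^{2\alpha}$. Since $2\alpha<1$, we get $d_i\le K2^i\varepsilon^2$. Take $1/a\le2^i<2/a$. The remaining term $aF_p(z_q-z_p)$ has norm at most $La\le L\varepsilon^2$. Q.E.D.

**Theorem 1.** *Let $M=R$, and let $x_0=\bar X_0$ be fixed.*

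*(a) Under (A1)–(A2), $\sup_{n\ge0}|\bar X_n-x_n|\le Ka^{2\alpha}$.*

*(b) Let $k=1$, $\ell=0$, $S=[\frac14,\frac34]\times\{0\}$ and $x_0=(\frac12,0)'$. Assume (A2) with $E\mu_n^2=1$. For each $\alpha\in(0,\frac12)$ there are a single path satisfying (A1) for some $L$, and gains $a_i\to0$, such that*

$$e_1'(\bar X_n-x_n)\le-a^{2\alpha}/4\qquad\text{for } a=a_i \text{ and all } n\ge1/a.$$

*Proof. Part 1.* Put $\Pi_{N,n}=(I-a\tilde R_{N-1})\cdots(I-a\tilde R_{n+1})$. Subtraction of (1.3) from (1.2) gives

$$\bar X_N-x_N=a\sum_{n=0}^{N-1}\Pi_{N,n}\big(\tilde R_n-R(\theta_n)\big)(\theta_n-x_n).\tag{3.1}$$

Take $\vartheta=\theta_n$ in (2.2). By (2.3), replacing each $\psi_{n-j}$ on the right by $\psi_{n-j}(\theta_n)$ makes an error $O(\varepsilon^2)$ in $L^2$. Therefore

$$\tilde R_n-R(\theta_n)=\sum_{j\ge1}Q_j(\theta_n)[\theta_{n-j}-\theta_n]+O(\varepsilon^2),\tag{3.2}$$

where $Q_j(\vartheta)[v]$ is the sum of $A(\vartheta)^{j-1}e_1v'E\psi_0(\vartheta)\psi_j(\vartheta)'$ and its transpose. The norm and Lipschitz constant of $Q_j$ on $S$ are at most $Kj\rho^j$. In particular, $\tilde R_n\ge\kappa I$ for small $a$. Also, $x_n$ is bounded and $|x_{n+1}-x_n|\le Ka$.

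The remainder in (3.2) contributes $O(\varepsilon^2)$ to (3.1). For the other terms, split the range of summation, starting from the right, into intervals $\mathcal I_0,\mathcal I_1,\dots$ of length $\lfloor1/a\rfloor$, the last possibly shorter. On $\mathcal I_i$, the matrix $\Pi_{N,n}$ is $O(e^{-\kappa i})$ and its increments are $O(ae^{-\kappa i})$. Thus the maps

$$v\mapsto\Pi_{N,n}\,Q_j(\theta_n)[v]\,(\theta_n-x_n),$$

divided by $Kj\rho^je^{-\kappa i}$, satisfy the conditions of Lemma 1. Their total contribution is at most $K\varepsilon^2\sum_{i,j}j^2\rho^je^{-\kappa i}$. This proves (a).

*Part 2.* Take $\theta(t)=(c(t),0)'$, where

$$c(t)=\tfrac12+\sum_{i\ge1}a_i^\alpha\cos(\pi t/a_i).$$

Choose the ratios $a_i/a_{i+1}$ to be even integers, so large that $\pi a_i\sum_{j<i}a_j^{\alpha-1}\le a_i^{2\alpha}$ for all $i$. By the choice of $a_1$, the amplitude $\eta=\sum a_i^\alpha\le1/4$ can be made as small as we wish. The path is Hölder because $\sum_ia_i^\alpha\min(2,\pi h/a_i)\le Kh^\alpha$.

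Fix $a=a_i$. The terms with index greater than $i$ are constant on $a\mathbb Z$. Hence

$$c(an)=s_n+(-1)^n\varepsilon,\qquad |s_n-\tfrac12|\le\eta,\qquad |s_{n+1}-s_n|\le\varepsilon^2.$$

The covariance matrices are diagonal, so we consider only first components. The constants in the rest of the proof are absolute.

The variances $v_n=Ey_{n-1}^2$ lie in $[1,3]$ and satisfy the contracting recursion $v_{n+1}=c(an)^2v_n+1$. The frozen variance is $v(s)=1/(1-s^2)$. The sequence

$$v(s_n)-(-1)^n\varepsilon\,\frac{2s_nv(s_n)}{1+s_n^2}$$

satisfies this recursion up to $O(\varepsilon^2)$, and so differs from $v_n$ by $O(\varepsilon^2)$. Consequently

$$v_n-v(c(an))=-(-1)^n\varepsilon\,d(s_n)+O(\varepsilon^2),\qquad d(s)=\frac{4sv(s)}{1-s^4},$$

and $d(s_n)\ge1$. Since $x_n$ is a convex combination of $1/2$ and values of $c(\cdot)$, we have $|x_n-\frac12|\le\eta$. Thus

$$[v_n-v(c(an))]\,[c(an)-x_n]=-\varepsilon^2d(s_n)-(-1)^n\varepsilon\,d(s_n)(s_n-x_n)+O(\eta\varepsilon^2).$$

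The increments of $d(s_n)(s_n-x_n)$ are $O(\varepsilon^2)$. Pairing consecutive terms shows that the alternating term contributes $O(\varepsilon^3)$ to (3.1). For $N\ge1/a$ we have $a\sum_n\Pi_{N,n}\ge(1-e^{-3})/3>0.3$. Since $\varepsilon\le\eta$, (b) follows when $\eta$ is small. Q.E.D.

**Corollary 1.** *Under the hypotheses of [1, Theorem 5], if $\theta(\cdot)$ is Hölder of exponent $\alpha>1/4$, then $(X_n-x_n)/\sqrt a$ has the diffusion limit given there. For the path of Theorem 1(b), this conclusion fails when $\alpha=1/4$, and even tightness fails when $\alpha<1/4$.*

*Proof.* The two normalized errors differ by the deterministic quantity $(\bar X_n-x_n)/\sqrt a$. Apply Theorem 1. Q.E.D.

## 4. Lower Bounds for Arbitrary Algorithms

Let $M(\cdot)$ be smooth, symmetric and positive definite on a neighborhood of $S$. Define $x_n$ by (1.3) with $x_0=0$, and put

$$\mathcal R_M(a)=\inf_{\{\hat x_n\}}\ \sup_{\theta\in\Theta}\ \sup_{n\ge0}\|\hat x_n-x_n\|_2.$$

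Here $\hat x_n$ is any measurable function of $(u_j,y_j)$, $j<n$. Set

$$\nu=2\ \text{ if }\ell\ge1,\qquad\nu=3\ \text{ if }\ell=0,\ k\ge2.$$

**Theorem 2.** *Assume (A1) and (A3), with $0$ interior to $S$ and $(k,\ell)\ne(1,0)$. Then $\mathcal R_M(a)\ge\kappa a^{\nu\alpha}$ for small $a$. This remains true if $\hat x_n$ may also use all future data.*

*Proof. Part 1.* Let the parameter vanish at negative times. Divide the remaining times into blocks of length $\nu$, and label the times within a block $1,\dots,\nu$. Set all coefficients equal to zero except those displayed here:

$$\begin{aligned}
\nu=2:&\quad y_1=bu_1+\mu_1,\qquad y_2=qy_1+ru_1+\mu_2;\\
\nu=3:&\quad y_1=bu_1+\mu_1,\qquad y_2=py_1+\mu_2,\qquad y_3=qy_2+ry_1+\mu_3.
\end{aligned}\tag{4.1}$$

Let $\xi$ denote $(b,q,r)$ or $(b,p,q,r)$. Different blocks do not interact. Let $f_\xi$ be the density of the outputs of a block given its inputs, and regard the $\mu_i$ as functions of $\xi$ and the data.

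Put $\mathcal N=\partial_b+b$. Because $u_1^2=1$, we have $\mathcal Nf=u_1y_1f$. If $\nu=2$, then $\partial_qf=y_1\mu_2f$ and $\partial_rf=u_1\mu_2f$. If $\nu=3$, then $(\partial_q-p\partial_r)f=\mu_2\mu_3f$ and $\partial_p\partial_rf=y_1^2\mu_2\mu_3f$. Neither $\mu_2$ nor $\mu_3$ involves $b$. Hence

$$\mathcal Df_\xi\equiv0,\qquad\text{where}\quad
\mathcal D=\begin{cases}\partial_q-\mathcal N\partial_r,&\nu=2,\\ \mathcal N^2(\partial_q-p\partial_r)-\partial_p\partial_r,&\nu=3.\end{cases}\tag{4.2}$$

The operator $\mathcal D$ has order $\nu$, and $\mathcal D1=0$.

*Part 2.* Fix a smooth probability density supported in $|\xi|\le L/2$, and let $\varphi_\varepsilon$ be its rescaling to $|\xi|\le L\varepsilon/2$. Integration by parts shows that $h\mapsto\varepsilon^\nu\int(\mathcal Dh)\varphi_\varepsilon$ is a signed measure of mass zero, with total variation at most a constant $K_0$. Divide it by $K_0$, and add equal masses at the origin to its positive and negative parts. This gives probability measures $\lambda_\pm$ on $|\xi|\le L\varepsilon/2$ such that, for smooth $h$,

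$$\int h\,d\lambda_+-\int h\,d\lambda_-=K_0^{-1}\varepsilon^\nu\int(\mathcal Dh)\varphi_\varepsilon\,d\xi.\tag{4.3}$$

Draw the block parameters independently from $\lambda_+$, or independently from $\lambda_-$, and write $E_\pm$ for the corresponding expectations. The interpolated paths lie in $\Theta$. By (4.2)–(4.3), the complete input-output record has the same law in the two cases.

*Part 3.* Across one block, (1.3) is an affine map $x\mapsto(I-aB_\xi)x+aw_\xi$, where

$$B_\xi=\sum_{i=1}^\nu M(\theta_i)+O(a),\qquad w_\xi=\sum_{i=1}^\nu M(\theta_i)\theta_i+O(a).$$

The $\xi$-derivatives of the remainders are also $O(a)$. Each summand depends on only one of $b$, $p$ and the pair $(q,r)$. Since $\mathcal N1=b$ and $\mathcal N^21=1+b^2$, it follows that $\mathcal Dw_\xi=M(0)e_1+o(1)$ on the support of $\varphi_\varepsilon$. Also $|x_n|\le K\varepsilon$, and (4.3) gives $|E_+B_\xi-E_-B_\xi|\le K\varepsilon^\nu$.

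The value of $x_n$ at the start of a block is independent of that block's parameter. Thus $\Delta_i=E_+x_{\nu i}-E_-x_{\nu i}$ satisfies $\Delta_0=0$ and, uniformly in $i$,

$$\Delta_{i+1}=\big(I-a[\nu M(0)+o(1)]\big)\Delta_i+aK_0^{-1}\varepsilon^\nu[M(0)e_1+o(1)].$$

For $i=\lfloor1/a\rfloor$ we obtain

$$\varepsilon^{-\nu}\Delta_i\to(\nu K_0)^{-1}\big(I-e^{-\nu M(0)}\big)e_1\ne0.$$

An estimator with finite risk has the same mean under $E_+$ and $E_-$. Its worst case error at time $\nu i$ is therefore at least $|\Delta_i|/2$. Q.E.D.

## 5. Algorithms Which Attain the Exponents

In this section $M=I$, and (A1) and (A3) are in force. For random quantities, $O(\cdot)$ refers to every $L^p$ norm, $p<\infty$.

A *weight of order $m$* is a vector $g_n(\vartheta)=g(\vartheta,\psi_n,\dots,\psi_{n-n_0})$, with $n_0$ fixed, having two properties. First, $g$ is smooth for stable $\vartheta$, and it and each of its derivatives grow at most polynomially in the regressors. Second,

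$$Eg_n(\vartheta)\psi_n'=I+O(d^m),\qquad d=|\vartheta-\theta_n|+\varepsilon.\tag{5.1}$$

Both properties are to hold uniformly on compact sets of stable $\vartheta$. We construct such weights and then convert them into algorithms.

### 5.1. Some polynomials

Let $\mu$ be $N(0,1)$ and let $h_j$ be the monic Hermite polynomials. Recall that $Eh_j(\mu+\Delta)=\Delta^j$ and $\dot h_{j+1}=(j+1)h_j$, where a dot denotes a derivative. The Christoffel–Darboux identity gives

$$W_m:=\dot h_{m+1}h_m-\dot h_mh_{m+1}=m!\sum_{j=0}^mh_j^2/j!>0.$$

For $m\ge1$ and real $\beta$, define

$$F_m(x;\beta)=1-\frac{\dot h_{m+1}(-\beta)}{W_m(-\beta)}\,h_m(x)+\frac{\dot h_m(-\beta)}{W_m(-\beta)}\,h_{m+1}(x).$$

This polynomial and its derivative vanish at $x=-\beta$. Hence $P_m(x;\beta)=F_m(x;\beta)/(x+\beta)^2$ is a polynomial in $x$ of degree less than $m$. Its coefficients are rational in $\beta$, with no real poles. Put

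$$V_m(\beta)=EP_m(\mu;\beta),\qquad\gamma_m(t;\beta)=t\,P_m(t-\beta;\beta).$$

The two ratios in $F_m$ are bounded in $\beta$. Therefore, for $t=\beta+\Delta+\mu$,

$$|E\,t\gamma_m(t;\beta)-1|=|EF_m(\mu+\Delta;\beta)-1|\le K(|\Delta|^m+|\Delta|^{m+1}).\tag{5.2}$$

**Lemma 2.** *With the maximum taken over nonzero polynomials of degree less than $m$,*

$$V_m(\beta)=E\gamma_m(\beta+\mu;\beta)^2=\max_Q\frac{(EQ(\mu))^2}{E(\mu+\beta)^2Q(\mu)^2}.$$

*The function $V_m$ is even, and $V_m(\beta)\uparrow\infty$ as $m\to\infty$. Moreover, $V_{m+1}(\beta)=V_m(\beta)$ if and only if $h_m(\beta)=0$.*

*Proof.* By orthogonality, $E(\mu+\beta)^2P_mQ=EF_mQ=EQ$ when $\deg Q<m$. Taking $Q=P_m$ gives the first equality. The Schwarz inequality gives the second, and shows that the maximizers are the multiples of $P_m$. Evenness and monotonicity follow.

The numerator and denominator are continuous on $L^2((1+x^2)e^{-x^2/2}dx)$. Polynomials are dense there, since the measure has exponential moments. The indicator of $|x+\beta|<\eta$ gives a ratio of order $1/\eta$, so $V_m\to\infty$.

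If $V_{m+1}=V_m$, then $P_m$ and $P_{m+1}$ are proportional. The coefficient of $h_m$ in $F_m$ then vanishes, which means $h_m(\beta)=0$. Conversely, if this coefficient vanishes, then $EF_mQ=EQ$ also for $\deg Q=m$, and the Schwarz inequality gives $V_{m+1}\le V_m$. Q.E.D.

### 5.2. The weights

**Lemma 3.** *A weight of order 1 always exists. If $\ell=0$, there is a weight of order 2. If $k=1$ and $\ell=0$, then for every $m$*

$$g_n(\vartheta)=\big(\gamma_m(y_{n-1};\vartheta'\psi_{n-1}),\ u_n\big)'\tag{5.3}$$

*is a weight of order $m$.*

*Proof.* For the first assertion, take $R(\vartheta)^{-1}\psi_n$ and use (2.3). The third follows from (5.2), applied conditionally on $\psi_{n-1}$, and the independence of $u_n$ from $\mathcal F_{n-1}$.

For the second, write $\vartheta=(c',b)'$. Let $C$ be the $k\times k$ companion matrix with first row $c'$, and put $Z_j=(y_{j-1},\dots,y_{j-k})'$. The residual $r_j=y_j-\vartheta'\psi_j$ equals $\mu_j+\Delta_j$, where $\Delta_j=(\theta_j-\vartheta)'\psi_j=O(d)$ for bounded $|n-j|$. We have

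$$Z_{j+1}=CZ_j+e_1(bu_j+r_j).\tag{5.4}$$

The weight is built from three kinds of factors. Under the expectation, the first removes the state, the second inserts a unit impulse, and the third suppresses the later residuals.

*Part 1.* The frozen covariance of $Z_j$ is $\Sigma=(1+b^2)(I-\mathcal C)^{-1}(e_1e_1')$, where $\mathcal C(W)=CWC'$. The Cayley–Hamilton theorem writes $(I-\mathcal C)^{-1}$ as a polynomial in $\mathcal C$, with coefficients smooth for stable $\vartheta$. Thus

$$\Sigma=\sum_{i=0}^{k^2-1}\sigma_i(\vartheta)\,C^ie_1(C^ie_1)'$$

with smooth $\sigma_i$. Define $\Phi_l=1-\frac12\sum_i\sigma_i(r_{l-1-i}^2-1)$. Then

$$E\Phi_l=1+O(d^2),\qquad E\Phi_lZ_l=0,\qquad E\Phi_lZ_lZ_l'=O(d).\tag{5.5}$$

The first relation holds because $Er_j^2=1+E\Delta_j^2$. The second follows on reversing the signs of all inputs and noises. For the third, use (2.3) to pass to the frozen system. There $r_j=\mu_j$ and $E(\mu_{l-1-i}^2-1)Z_lZ_l'=2C^ie_1(C^ie_1)'$, so the expectation is zero.

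*Part 2.* Let $t_l=bu_l+r_l$ and $\varphi_l=\gamma_2(t_l;bu_l)$. By (5.2), $E[\varphi_lt_l\mid\mathcal F_{l-1}]=1+O(d^2)$. Expanding in $\Delta_l$ and averaging over $u_l,\mu_l$ gives

$$E[\varphi_l\mid\mathcal F_{l-1}]=w_0+w_1'Z_l+O(d^2),$$

with deterministic $w_0=O(1)$ and $w_1=O(d)$. By (5.4)–(5.5),

$$E\Phi_l\varphi_lZ_{l+1}=e_1+O(d^2).$$

*Part 3.* Let $\omega_j=(3-r_j^2)/2$. Given $\mathcal F_{j-1}$ and $u_j$, the means of $\omega_j$ and $\omega_jr_j$ are $1-\Delta_j^2/2$ and $-\Delta_j^3/2$. Hence

$$E[\omega_jZ_{j+1}\mid\mathcal F_{j-1}]=CZ_j+O(d^2).$$

For $i=1,\dots,k$, put $l=n-i$ and $\Gamma_i=\Phi_l\varphi_l\prod_{l<j<n}\omega_j$. Successive conditioning gives $E\Gamma_iZ_n=C^{i-1}e_1+O(d^2)$. The matrix $J=[e_1,Ce_1,\dots,C^{k-1}e_1]$ is triangular with unit diagonal. Take $(J')^{-1}(\Gamma_1,\dots,\Gamma_k)'$ for the first $k$ components of $g_n$, and $u_n$ for the last. Q.E.D.

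### 5.3. The algorithm

A weight is useful only if $\vartheta$ is very close to $\theta_n$. A preliminary estimate is not accurate enough, so we use several of them and cancel their errors in the mean.

**Lemma 4.** *Given a weight of order $m\ge1$, there is an algorithm such that, uniformly in $n\ge0$ and $\theta\in\Theta$,*

$$\Big\|\hat x_n-x_n-a\sum_{j=0}^{n-1}(1-a)^{n-1-j}g_j(\theta_j)\mu_j\Big\|_2\le K\sqrt{\frac a{\log(1/a)}}+K\big(a\log^2(1/a)\big)^{(m+1)\alpha}.\tag{5.6}$$

*Proof. Part 1.* Put $\zeta_j=(\psi_j\psi_j',\psi_jy_j)$, $s(\vartheta)=(R(\vartheta),R(\vartheta)\vartheta)$ and $s_n=s(\theta_n)$. For a pair $s=(R,w)$, let $\tau(s)=R^{-1}w$. Choose a smooth function $\chi$, equal to 1 near $s(S)$, with compact support in the open set where $\tau$ is defined and stable. Set

$$T_n(s)=\chi(s)\big[\vartheta+g_n(\vartheta)(y_n-\vartheta'\psi_n)\big],\qquad\vartheta=\tau(s).$$

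Then $T_n(s_n)=\theta_n+g_n(\theta_n)\mu_n$. For $s$ near $s_n$,

$$f_n(s):=ET_n(s)-\theta_n=\big(Eg_n(\vartheta)\psi_n'-I\big)(\theta_n-\vartheta).\tag{5.7}$$

Let $G$ be the least integer with $\rho^G\le a$. Put $H=G^2$, $\delta=(aH)^\alpha$ and $N=2m+1$. Going backward from time $n$, lay out $N$ windows of length $H$, and then one of length $\lceil a^{-1/2}\rceil$. Leave gaps of length $2G$ between the windows, and between the first window and $n$. Denote the averages of $\zeta_j$ over these windows by $\hat s_1,\dots,\hat s_N$ and $\hat s_0$, respectively. Define $U_0=1$ and

$$U_j(s)=\binom Nj^{-1}\sum_{1\le i_1<\dots<i_j\le N}(\hat s_{i_1}-s)\otimes\dots\otimes(\hat s_{i_j}-s).$$

The algorithm starts at $\hat x_0=0$, and is

$$\hat x_{n+1}=\hat x_n+a(\hat T_n-\hat x_n),\qquad\hat T_n=\sum_{j=0}^N\frac1{j!}\nabla^jT_n(\hat s_0)[U_j(\hat s_0)].\tag{5.8}$$

*Part 2.* By (2.3), $|E\zeta_j-s_n|\le K(a+a|n-j|)^\alpha$. Write $\zeta_j-E\zeta_j$ as the sum over $i\ge0$ of

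$$E[\zeta_j\mid\mathcal F_{j-i}]-E[\zeta_j\mid\mathcal F_{j-i-1}].$$

For each $i$ these terms are martingale differences in $j$, and they are $O(\rho^i)$ by (2.1). Burkholder's inequality then gives, for $1\le i\le N$,

$$E\hat s_i-s_n=O(\delta),\qquad\hat s_i-s_n=O(H^{-1/2}),\qquad\hat s_0-s_n=O(\varepsilon^{1/2}).\tag{5.9}$$

For the analysis only, delete from each $\psi_j$ the contributions of inputs and noises before time $j-G$, reading $y_j$ as $e_1'\psi_{j+1}$. By (2.1) and the polynomial growth of the derivatives, this changes $\zeta_j$, $T_n(s)$ and $\hat T_n$ by $O(a)$. Such a change is absorbed in (5.6) and (5.9), and we keep the same notation. The objects $T_n(\cdot),\hat s_0,\dots,\hat s_N$ are now independent.

Put $\delta_1=\delta^{m+1}+a$. By (5.1) and (5.7), $|f_n(s)|\le K\delta_1$ for $|s-s_n|\le\delta$. The derivatives of $f_n$ are bounded, so its Taylor polynomial of degree $m$ at $s_n$ obeys the same bound on this ball. Equivalence of norms on polynomials gives

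$$\delta^j|\nabla^jf_n(s_n)|\le K\delta_1\tag{5.10}$$

for $j\le m$. For $m<j\le N$, (5.10) follows directly from the boundedness of the derivatives.

*Part 3.* Let $P$ be a polynomial of degree at most $N$. The expression $\sum_j\nabla^jP(s)[U_j(s)]/j!$ is symmetric in $\hat s_1,\dots,\hat s_N$, is affine in each, and equals $P(t)$ when they all equal $t$. By polarization these properties determine it, so it does not depend on $s$.

Apply this to the Taylor polynomial of $T_n$ of degree $N$ at $\hat s_0$, and move the base point to $s_n$. We get

$$\hat T_n=\sum_{j=0}^N\frac1{j!}\big(\nabla^jT_n(s_n)+\mathcal E_j\big)[U_j(s_n)].\tag{5.11}$$

The Taylor remainder $\mathcal E_j$ depends only on $T_n(\cdot)$ and $\hat s_0$, and is $O(\varepsilon^{(N+1-j)/2})$. By independence and (5.9), $U_j(s_n)=O(H^{-j/2})$ and $EU_j(s_n)=O(\delta^j)$. It follows that $D_n=\hat T_n-T_n(s_n)$ satisfies

$$D_n=O(H^{-1/2}),\qquad E[D_n\mid\hat s_0,\dots,\hat s_N]=O(H^{-1}),\qquad E[D_n\mid\hat s_0]=O(\delta_1).\tag{5.12}$$

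For the middle estimate, note that the $\mathcal E_j$ and $\nabla f_n(s_n)=O(\delta_1/\delta)$ are bounded by positive powers of $a$. For the last, use (5.10) and $\varepsilon^{(N+1-j)/2}\delta^j\le\delta^{m+1}$.

*Part 4.* The two conditional expectations in (5.12) equal those given $\mathcal F_{n-2G}$ and $\mathcal F_{n-n_1}$, where $n-n_1$ is the last time in the long window and $n_1\le KH$. Taking successive differences writes $D_n$ as a sum of three sequences:

- The first is $O(H^{-1/2})$, and its terms are orthogonal at lags of at least $2G$.
- The second is $O(H^{-1})$, and its terms are orthogonal at lags of at least $n_1$.
- The third is $O(\delta_1)$.

The coefficients $a(1-a)^i$ have sum at most 1 and sum of squares at most $a$. Hence

$$\Big\|a\sum_{j=0}^{n-1}(1-a)^{n-1-j}D_j\Big\|_2\le K\big(\sqrt{aG/H}+\sqrt{a/H}+\delta_1\big),$$

which gives (5.6). Q.E.D.

**Theorem 3.** *Assume (A1) and (A3). If $(k,\ell)\ne(1,0)$, then for small $a$*

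$$\mathcal R_I(a)\le K\big(\sqrt a+a^{\nu\alpha}\log(1/a)\big).$$

*If $(k,\ell)=(1,0)$, then $\mathcal R_I(a)\le K\sqrt a$.*

*Proof.* The terms of the sum in (5.6) are orthogonal, so its $L^2$ norm is $O(\sqrt a)$. In the first case, use Lemma 3 with $m=\nu-1$. The last term of (5.6) is at most $Ka^{\nu\alpha}\log(1/a)$ if $\nu\alpha\le1/2$, and is $o(\sqrt a)$ otherwise. In the second case, choose $m$ with $(m+1)\alpha>1/2$. Q.E.D.

## 6. The Exact Constant for the First Order System

Let $k=1$, $\ell=0$, and let $S$ be the closed disc of radius $\eta\in(0,\frac12]$ about $(0,\beta)'$. Define $\mathcal R(a,\eta)$ in the same way as $\mathcal R_I(a)$, but for the first component of $x_n$ only.

**Theorem 4.** *Assume (A1) and (A3), and let $\frac1{2m+2}<\alpha<\frac1{2m}$ for an integer $m\ge1$. Then, with $K$ independent of $\eta$,*

$$\frac{V_m(\beta)}2\le\liminf_{a\to0}\frac{\mathcal R(a,\eta)^2}a\le\limsup_{a\to0}\frac{\mathcal R(a,\eta)^2}a\le\frac{V_m(\beta)}2+K\eta.$$

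*The lower bound requires only $\alpha<1/(2m)$.*

*Proof.* Write $V=V_m(\beta)$.

*Part 1.* Use the weight (5.3). The right side of (5.6) is $o(\sqrt a)$. In every $L^p$ we have

$$\theta_j'\psi_{j-1}=\beta u_{j-1}+O(\eta),\qquad y_{j-1}=\beta u_{j-1}+\mu_{j-1}+O(\eta).$$

By Lemma 2, the first component of $g_j(\theta_j)\mu_j$ has variance $V+O(\eta)$. Since $a^2\sum_{i\ge0}(1-a)^{2i}=a/(2-a)$, the upper bound follows.

*Part 2.* Fix a block length $B\ge2$, and put $\varepsilon_1=L\varepsilon/4$. At the $i$th time of a block, let the parameter be $(c_i,b_i)$, where

$$c_1=0,\qquad c_i=\varepsilon_1\xi_i\ \ (2\le i\le B),\qquad b_i=\beta+\varepsilon_1\zeta_i\ \ (1\le i\le B),$$

and all $\xi_i,\zeta_i$ lie in $[-1,1]$. Since $c_1=0$, different blocks do not interact. Let $\langle\cdot\rangle$ denote the uniform average over these variables.

Expand $P_m(\cdot\,;\beta)=\sum_{j<m}p_jh_j$, so that $p_0=V$. The moment matrix of the uniform law is invertible. Hence there is a polynomial $z$ of degree less than $m$, with coefficients $O(\varepsilon^{1-m})$, such that $\langle z(\zeta_1)(\varepsilon_1\zeta_1)^j\rangle=j!\,p_j$ for $0\le j<m$. Put

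$$Q=\frac3{\varepsilon_1}\sum_{i=2}^B\xi_i\,z(\zeta_{i-1}).$$

Then $|Q|\le K\varepsilon^{-m}$, $\langle Q\rangle=0$, and $\langle Qc_i\rangle=V$ for $i\ge2$. Fix $\Lambda>0$. Because $m\alpha<1/2$, we have $sQ\to0$ uniformly for $|s|\le\Lambda\sqrt a$. Thus $1+sQ$ is a probability density relative to $\langle\cdot\rangle$.

Let $f$ be the density of the data of a block given its parameters, and let $f_0$ be its value at $c_i\equiv0$, $b_i\equiv\beta$. Expand $f$ about this point to total degree $m$. The remainder contributes $O(\varepsilon)$ to $\langle Qf\rangle$. So does every monomial other than $c_i(b_{i-1}-\beta)^j$, $j<m$. Therefore, pointwise,

$$\langle Qf\rangle\to\sum_{i=2}^B\sum_{j<m}p_j\,\big(\partial_{c_i}\partial_{b_{i-1}}^jf\big)_0=f_0\sum_{i=2}^B\mu_i\,y_{i-1}P_m(u_{i-1}\mu_{i-1};\beta),\tag{6.1}$$

where $\mu_i=y_i-\beta u_i$. Under $f_0$ the terms of the last sum are orthogonal. Each has variance $V$ by Lemma 2, since $y_i^2=(\beta+u_i\mu_i)^2$.

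The same expansion and the Gaussian form of $f$ give

$$|\langle Qf\rangle|\le K(1+|y|)^{2m+2}e^{K\varepsilon(1+|y|^2)}f_0,\qquad\langle f\rangle\ge e^{-K\varepsilon(1+|y|^2)}f_0,$$

where $y$ is the output vector of the block. By dominated convergence, the Fisher information about $s$ in one block satisfies

$$\int\frac{\langle Qf\rangle^2}{\langle(1+sQ)f\rangle}\to(B-1)V,\tag{6.2}$$

uniformly for $|s|\le\Lambda\sqrt a$.

*Part 3.* Take $n=B\lceil a^{-2}\rceil$, and let the parameter be $(0,\beta)'$ outside $[0,n)$. Number the blocks of $[0,n)$ backward from $n$, starting with $i=0$. Given $t\in[-\Lambda,\Lambda]$, draw their parameters independently, using $s=t\sqrt a\,(1-a)^{iB}$ in block $i$. The resulting paths belong to $\Theta$ for small $a$.

Put $J=(B-1)V/(2B)$. Since $a\sum_i(1-a)^{2iB}\to1/(2B)$, (6.2) shows that the total information $I(t)$ tends to $J$ uniformly. The function $\Psi(t)=E[e_1'x_n\mid t]$ is linear, with slope $\sqrt a\,(J+o(1))$. Also $\operatorname{Var}(e_1'x_n\mid t)\le Ka\varepsilon^2=o(a)$.

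Give $t$ the density $\Lambda^{-1}\cos^2(\pi t/(2\Lambda))$. The van Trees inequality [13] states that every estimator $\hat\Psi$ satisfies

$$E(\hat\Psi-\Psi(t))^2\ge\frac{(E\dot\Psi(t))^2}{EI(t)+\pi^2/\Lambda^2}.$$

Its regularity conditions hold because the data outside $[0,n)$ are uninformative, and the density of the remaining data is positive and polynomial in $t$. By the triangle inequality,

$$\liminf_{a\to0}\frac{\mathcal R(a,\eta)^2}a\ge\frac{J^2}{J+\pi^2/\Lambda^2}.$$

Let $\Lambda\to\infty$ and then $B\to\infty$. Q.E.D.

**Corollary 2.** *Assume (A1) and (A3), with $0$ interior to $S$. Then $\log\mathcal R_I(a)/\log a$ tends to the exponent $\gamma$ tabulated in Section 1.*

*Proof.* Every model contains a first order submodel near the origin. Theorem 4, with $m=1$ and $\beta=0$, gives $\mathcal R_I(a)\ge\kappa\sqrt a$. Combine this with Theorems 2 and 3. Q.E.D.

## 7. Remarks

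(i) The first two constants in Theorem 4 are

$$V_1(\beta)=\frac1{1+\beta^2},\qquad V_2(\beta)=\frac{\beta^2+3}{\beta^4+3}.$$

Thus $V_2(1)=2V_1(1)$, which is the doubling mentioned in Section 1. For $\beta=0$ the sequence begins $1,\,1,\,5/3,\,5/3,\,11/5$. By Lemma 2, the constant jumps at $\alpha=1/(2m+2)$ exactly when $\beta$ is not a zero of $h_m$. It tends to infinity as $\alpha\to0$. Hence even for the first order system, no algorithm follows the moving average with a bound $Ka$ on its worst case mean square error, with one $K$ serving for all Hölder exponents.

(ii) When $\ell\ge1$ and $M=I$, the origin in Theorem 2 can be replaced by any interior point $\vartheta^0$ of $S$ with $c_k=b_\ell=0$. This covers any system for which both model orders have been chosen too large. In that case $t_n=y_n-(\vartheta^0)'\psi_n$ equals $v'\psi_{n+1}$ for a fixed $v\ne0$. Use the parameters $\vartheta^0+be_{k+1}$ and $\vartheta^0+qv+re_{k+2}$ in each block. Then $t_n$ obeys the first line of (4.1), the record is a fixed function of $\{t_n,u_n\}$, and $\mathcal Dw_\xi=v+o(1)$. Since $B_\xi$ does not depend on $\xi$ when $M=I$, the rest of the proof is unchanged.

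(iii) Theorem 1 applies to the bounded noise of [1]. Theorems 2–4 are proved for Gaussian noise and binary inputs only, and both properties are used in (4.2). The exponents are worst case values over $S$, and we do not claim that they hold locally at every system. A factor of at most $\log(1/a)$ separates our upper and lower bounds when $\nu\alpha\le1/2$. The constants at the points $\alpha=1/(2m)$ are not determined.
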